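# Learning to intervene with an unknown causal graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal bandits with soft interventions in a linear structural equation model whose graph is unknown. The graph has $N$ nodes, in-degree at most $d$ and depth at most $L$. The best existing guarantee nearly matches the known-graph regret of roughly $d^L\sqrt T$. However, it requires each intervention to move all of its descendants by a fixed margin, and it pays an additive cost linear in $N$. We ask what is achievable without such a margin. We first show that the known-graph rate is then unattainable: every policy incurs regret $\Omega(d^{2L-2}\sqrt T)$ on some instance, and $\Omega(d^{3L/2-1}\sqrt T)$ even if interventions only shift means. We then give algorithms that need no identifiability condition, allow hidden confounders, and depend on $N$ only logarithmically. For shift interventions their regret is $\tilde O(d^{3L/2}\sqrt T)$, which determines the minimax rate up to a factor $\tilde O(d)$. For general soft interventions it is $\tilde O(2^{L/2}d^{5L/2-1}\sqrt T)$.

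## 1 Introduction

In a causal bandit, an experimenter repeatedly intervenes on a system of related variables, observes all of them, and collects one of them as a reward (Lattimore et al., 2016). For instance, a biologist may perturb genes to raise the expression of a target, while measuring every gene in each experiment. Such perturbations are *soft*: they change how a gene responds to its regulators without fixing its value. If the system is linear and its graph is known, each mechanism can be estimated from its own parents. The regret is then small despite the exponential number of interventions (Varici et al., 2023; Yan and Tajer, 2024).

The graph is rarely known. The available remedy is to learn it first, by intervening on one node at a time and recording which means move. This works under *intervention regularity*: an intervention on any non-root node must move the mean of every descendant by more than a known margin $\eta$. One weak edge, one ineffective perturbation, or two paths that cancel can violate this condition. Even when it holds, the procedure spends on the order of $N/\eta^2$ rounds on a graph that may be mostly irrelevant to the reward.

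This leaves two questions about the problem without regularity. Is an unknown graph still about as easy as a known one? And is regret $d^{O(L)}\sqrt T$ possible with no polynomial dependence on $N$? We show that the first answer is no and the second is yes.

### 1.1 Our contributions

We work in the model of Yan and Tajer (2024) with the regularity assumption removed. We treat *general soft interventions*, which may change any incoming edge weight, and the special case of *shift interventions*, which change only intercepts.

1. *Lower bounds for unknown graphs.* The minimax regret is $\Omega(d^{3L/2-1}\sqrt T)$ for shifts and $\Omega(d^{2L-2}\sqrt T)$ in general (Theorem 1). Both exceed the known-graph upper bound by a factor exponential in $L$. For smaller graphs, the bounds grow as $\sqrt{NT}$ until they reach these values.

2. *A near-optimal algorithm for shift interventions.* We obtain regret $\tilde O(d^{3L/2}\sqrt T)$ (Theorem 2), within a factor $\tilde O(d)$ of the lower bound.

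3. *An algorithm for all soft interventions.* We obtain regret $\tilde O(2^{L/2}d^{5L/2-1}\sqrt T)$ (Theorem 3). We do not close the gap between the exponents $2L$ and $5L/2$.

Neither algorithm estimates a graph or a causal order. The lower bounds use independent noise, while the upper bounds allow arbitrary dependence among the noise terms of a round. Table 1 compares the results.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Known graph (Yan and Tajer, 2024) | $\tilde O(d^{L-1/2}\sqrt T)$ | $\Omega(d^{L-3/2}\sqrt T)$ |
| Unknown graph with regularity (same paper) | $\tilde O((\kappa d)^{L-1/2}\sqrt T+d+R_\eta N)$ | — |
| Unknown graph, shifts | $\tilde O(d^{3L/2}\sqrt T)$ | $\Omega(d^{3L/2-1}\sqrt T)$ |
| Unknown graph, general | $\tilde O(2^{L/2}d^{5L/2-1}\sqrt T)$ | $\Omega(d^{2L-2}\sqrt T)$ |

*Table 1: Regret for large $N$ and $T$. Here $\kappa>1$ is a constant, and $R_\eta$ diverges as $\eta\to0$. The last lower bound takes $d$ to be a power of two.*

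**Prior work on linear causal bandits with unknown graphs.** Yan and Tajer (2024) is the closest work. Their lower bound holds for known graphs, so it does not measure the cost of missing structure. Feng et al. (2023) study hard interventions in binary models. They obtain $\sqrt T$ regret under a gap condition on the edge weights, and $T^{2/3}$ regret for linear models without it. To our knowledge, no earlier result for soft interventions gives regret $d^{O(L)}\sqrt T\,\mathrm{polylog}(NT)$ on every unknown graph.

### 1.2 Notations

Let $[k]=\{1,\dots,k\}$. The notation $\tilde O$ hides logarithms and polynomial factors in $L$. We write $\mathbb E_t$ for expectation given the history before round $t$. The Fourier coefficients of a function on $\{\pm1\}^N$ are its coefficients in the basis of monomials $\prod_{k\in S}a_k$, which is orthonormal under the uniform distribution.

## 2 Problem formulation

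An unknown directed acyclic graph has nodes $[N]$ and parent sets $\mathrm{Pa}(j)$. The *depth* of a node is the length of the longest directed path ending at it, so roots have depth zero. An action is a vector $a\in\{\pm1\}^N$, where $a_j=1$ means that node $j$ is intervened on. In round $t\in[T]$, the learner chooses $a_t$ and observes the vector $X_t$ defined by
$$X_{t,j}=\theta_j(a_{t,j})^\top X_t+\epsilon_{t,j},\qquad j\in[N].$$
The vectors $\theta_j(1),\theta_j(-1)\in\mathbb R^N$ are unknown and supported on $\mathrm{Pa}(j)$. They may coincide.

**Assumption 1 (Sparsity).** Every node has at most $d$ parents and depth at most $L$, where $d\ge2$ and $2\le L\le N$ are known.

**Assumption 2 (Boundedness).** All edge weights and noise terms lie in $[-1,1]$. The vector $\epsilon_t$ is drawn independently of the past and of $a_t$, from a fixed unknown law with known mean $\nu$.

This is the normalization of Yan and Tajer (2024), who also require the coordinates of $\epsilon_t$ to be independent. Dropping that requirement allows hidden confounders.

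Let $\mathbb M$ be the class of models satisfying both assumptions. Let $\mathbb M_{\rm shift}$ be the subclass in which $\theta_j(1)$ and $\theta_j(-1)$ differ only on edges leaving roots that are identically one. In this subclass, an intervention changes an intercept.

The mean $\mu(a)$ of $X_t$ under action $a$ satisfies
$$\mu_j(a)=\nu_j+\theta_j(a_j)^\top\mu(a).\tag{1}$$
The reward is node $N$. We write $f=\mu_N$, let $g(a)=\max f-f(a)$ be the gap of action $a$, and define
$$\mathsf{regret}(\pi)=\sum_{t=1}^T g(a_t)$$
for a policy $\pi$. Throughout, we set
$$K=\min\{N,2d^{L-1}\},\qquad s=2^Ld^{L-1},\qquad \Lambda=\log(3NT).$$

**Lemma 1.** If node $j$ has depth at most $\ell$, then $|X_{t,j}|\le2d^\ell$. The function $f$ depends on at most $K$ coordinates and has at most $s$ nonzero Fourier coefficients. In $\mathbb M_{\rm shift}$, it is affine.

The lemmas are proved in Appendix B.

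### 2.1 Additional related work

**Hard interventions on unknown graphs.** Lu et al. (2021) and Malek et al. (2023) study interventions that fix the values of nodes. Shahverdikondori et al. (2025) show in that setting that recovering the reward's parents can conflict with minimizing regret. With soft interventions the parents cannot be fixed, and every ancestor of the reward can matter.

**Sparse bandits.** Over general action sets, sparse linear bandits require either polynomial dependence on the dimension or regret of order $T^{2/3}$ (Hao et al., 2020). On the hypercube, this can be avoided by randomizing coordinates with no detected effect (Lattimore and Szepesvári, 2020, Chapter 23). Wang et al. (2026) combine such randomization with a separate sparse fit for each observed outcome, in a model of network interference. We use both devices. In our model the regressors are themselves unknown functions of the action.

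**From regression to exploration.** Abbasi-Yadkori et al. (2012) apply sparse online regression to bandits. Our exploration uses inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) and its combination with optimal design (Zhu et al., 2022). The induction over epochs follows Simchi-Levi and Xu (2022). Regressing on predicted values of the parents is the idea behind two-stage least squares.

## 3 Baseline: learning from the reward alone

A learner could ignore every node except $N$. By Lemma 1, a uniformly random action is optimal with probability at least $2^{-K}$. Running a multi-armed bandit algorithm on $\lceil2^K\log T\rceil$ random actions therefore gives regret $\tilde O(d^L2^{K/2}\sqrt T)$. This avoids polynomial dependence on $N$, but is doubly exponential in $L$.

For shift interventions, $f$ is a sparse affine function. The hypercube algorithm of Lattimore and Szepesvári (2020, Chapter 23) then gives regret $\tilde O(d^LK\sqrt T)=\tilde O(d^{2L-1}\sqrt T)$. We improve on both bounds by using the intermediate nodes.

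## 4 Our proposal: using the nodes without learning the graph

We first establish how much the intermediate nodes can help when the graph is unknown. We then describe an estimator and two ways of exploring with it.

### 4.1 Regret lower bound

**Theorem 1.** Suppose $d\ge8$, $L\ge3$, $N\ge4Ld$ and $T\ge d^{4L}$. For any policy $\pi$,
$$\sup_{\mathbb M_{\rm shift}}\mathbb E[\mathsf{regret}(\pi)]\ge c_1d^{L-1}\sqrt{T\min\{N/L,\ d^{L}\}}.$$
If $d$ is also a power of two, then
$$\sup_{\mathbb M}\mathbb E[\mathsf{regret}(\pi)]\ge c_1d^{L-1}\sqrt{T\min\{N/L,\ d^{2L-2}\}}.$$
Here $c_1>0$ is a numerical constant. Both bounds hold over models with independent noise coordinates.

The proof is in Appendix A.1. For other values of $d$, rounding down to a power of two costs at most a factor $4^L$ in the second bound.

In the hard instances, a tower of nodes amplifies noise to size about $d^{L-1/2}$ and passes it to the reward. A learner who knows the graph subtracts this noise. We add decoy towers that satisfy the same numerical identities as the true one. Subtracting different towers suggests different optimal actions, and the identities do not reveal which tower is real. The learner is left with a many-armed bandit at the amplified noise level.

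### 4.2 Forecasting without a causal order

For each node $j$ and each level $\ell\in[L]$, we maintain a forecast $\phi^\ell_{t,j}:\{\pm1\}^N\to\mathbb R$. It is a sparse regression on the forecasts of the previous level, starting from $\phi^0_t\equiv\nu$.

Let $\mathcal G$ be the set of pairs $\vartheta=(\vartheta(1),\vartheta(-1))$ of vectors with entries in $T^{-1}\mathbb Z\cap[-1,1]$, supported on a common set of at most $d$ coordinates. Then $\log|\mathcal G|\le2d\Lambda$. Let $y^\ell_{t,j}$ be $X_{t,j}$ clipped to $[-2d^\ell,2d^\ell]$. Define $\bar\theta^\ell_{t,j}$ as the average of $\vartheta\in\mathcal G$ under weights proportional to
$$\exp\Big(-\frac1{32d^{2\ell}}\sum_{\tau<t}\big(\nu_j+\vartheta(a_{\tau,j})^\top\phi^{\ell-1}_\tau(a_\tau)-y^\ell_{\tau,j}\big)^2\Big),$$
and set
$$\phi^\ell_{t,j}(a)=\nu_j+\bar\theta^\ell_{t,j}(a_j)^\top\phi^{\ell-1}_t(a).\tag{2}$$

A forecast may be poor when $\ell$ is below the depth of $j$. This does no harm, because it only offers an unhelpful regressor to the next level.

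For the analysis, define the *residual*
$$\psi^\ell_{t,j}(a)=\big(\theta_j(a_j)-\bar\theta^\ell_{t,j}(a_j)\big)^\top\phi^{\ell-1}_t(a).$$
Subtracting (2) from (1) gives
$$\mu_j(a)-\phi^\ell_{t,j}(a)=\theta_j(a_j)^\top\big(\mu(a)-\phi_t^{\ell-1}(a)\big)+\psi^\ell_{t,j}(a).\tag{3}$$

**Lemma 2.** Let $\gamma=44L\sqrt{(d+L)\Lambda}$, and run the forecasts for $n\le T$ rounds under any policy. With probability at least $1-3/T^2$,
$$\sum_{t=1}^n\mathbb E_t\big[(f(a_t)-\phi^L_{t,N}(a_t))^2\big]\le9\gamma^2d^{2L}
\quad\text{and}\quad
\sum_{t=1}^n\mathbb E_t\big[\psi^\ell_{t,j}(a_t)^2\big]\le9\gamma^2d^{2\ell}$$
for all $\ell\in[L]$ and all $j$ of depth at most $\ell$.

Relative to the range of the reward,  the squared error grows only polynomially in $d$ and $L$, although $f$ can involve about $d^L$ parameters.

Both of our algorithms run in epochs, with a parameter $\Gamma$ and an initial estimate $\hat f\equiv0$.

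> **Epoch $i=0,1,2,\dots$** (stop after $T$ rounds in total)
>
> 1. Set $n=4^i$, $\Delta=8\Gamma/\sqrt n$, $\hat g=\max\hat f-\hat f$ and $w=1+\hat g/\Delta$. Restart the forecasts.
> 2. For $t=1,\dots,n$, draw $a_t$ from the *exploration rule*, observe $X_t$, and update the forecasts.
> 3. Set $\bar\phi=n^{-1}\sum_{t=1}^n\phi^L_{t,N}$. Replace $\hat f$ by the output $\hat f^+$ of the *projection rule*.

**Lemma 3.** Let $\Gamma\ge12d^L$. Suppose that $\mathbb E_t[\hat g(a_t)]\le\Delta$ in every round. Suppose also that each completed epoch satisfies
$$|\hat f^+(a)-f(a)|\le\Gamma\sqrt{w(a)/n}\quad\text{for all }a\tag{4}$$
with probability at least $1-3/T^2$. Then the expected regret is at most $112\,\Gamma\sqrt T$.

### 4.3 Algorithm for shift interventions

Here the estimate has the form $\hat f(a)=\beta_0+\sum_k\beta_ka_k$, with at most $K$ nonzero slopes. Let $\hat a$ be a maximizer of $\hat f$.

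> **Algorithm 1 ($\pi_{\rm shift}$).** Take $\Gamma=6\gamma d^L\sqrt{3K}$.
>
> *Exploration.* Flip each coordinate $k$ of $\hat a$ independently with probability $p_k=\min\{1/2,\ \Delta/(2K|\beta_k|)\}$, where $p_k=1/2$ if $\beta_k=0$. Call the resulting law $\rho$.
>
> *Projection.* Among affine functions with at most $K$ nonzero slopes, output one closest to $\bar\phi$ in $L^2(\rho)$.

**Theorem 2.** There is a numerical constant $c_2$ such that, for every model in $\mathbb M_{\rm shift}$ and every $T$,
$$\mathbb E[\mathsf{regret}(\pi_{\rm shift})]\le c_2L^{3/2}d^{L+1/2}\sqrt{\min\{N,d^{L-1}\}\,T\log(3NT)}.$$

The proof is in Appendix A.2. Combining Theorems 1 and 2 gives the following.

**Corollary 1.** For $d\ge8$, $L\ge3$, $N\ge Ld^L$ and $T\ge d^{4L}$, the minimax regret over $\mathbb M_{\rm shift}$ lies between $c_1d^{3L/2-1}\sqrt T$ and $c_2L^{3/2}d^{3L/2}\sqrt{T\log(3NT)}$.

### 4.4 Algorithm for general soft interventions

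General interventions interact, and some effects appear only when several costly coordinates are flipped together. Independent flips rarely reach such combinations. We use the forecasts to find the combinations that matter.

Let $J$ be the set of coordinates on which $\hat f$ depends. The projection rule will ensure $|J|\le K$. Write $a=(x,u)$, where $x$ collects the coordinates in $J$ and $u$ the rest. Then $\hat g$ and $w$ depend only on $x$. For each $u$, define two spaces of functions of $x$:
$$V_t(u)=\mathrm{span}\{1,\ \phi^\ell_{t,k}(\cdot,u):k\in J,\ \ell\in[L]\},$$
$$H_t(u)=\mathrm{span}\{v,\ x_jv:v\in V_t(u),\ j\in J\}.$$

**Lemma 4.** For all $j\in[N]$, $\ell\in[L]$ and $u$, we have $\psi^\ell_{t,j}(\cdot,u)\in H_t(u)$. Moreover, $\dim H_t(u)\le D:=4LK^2$.

Thus, once $u$ is drawn, every residual lies in a known space whose dimension is bounded independently of $N$. We explore this space with the theorem of Kiefer and Wolfowitz (1960). It states that for any space $H$ of real functions on a finite set, with $\dim H\le D$, there is a distribution $p$ such that
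$$h(x)^2\le D\,\mathbb E_{x'\sim p}[h(x')^2]\quad\text{for all }h\in H\text{ and all }x.\tag{5}$$

Finally, let $\|F\|_x=(\mathbb E_u[F(x,u)^2])^{1/2}$, where $u$ is uniform.

> **Algorithm 2 ($\pi_{\rm soft}$).** Take $\Gamma=6L\gamma d^L\sqrt{2sD}$.
>
> *Exploration.* Draw $u$ uniformly. Draw $x'$ from a distribution satisfying (5) for the space $\{h/\sqrt w:h\in H_t(u)\}$. Play $(x',u)$ with probability $1/w(x')$. Otherwise play $(\hat x,u)$, where $\hat x$ maximizes $\hat f$.
>
> *Projection.* Output a function $F$ that depends on at most $K$ coordinates, has at most $s$ nonzero Fourier coefficients, and satisfies
> $$\|F-\bar\phi\|_x\le3L\gamma d^L\sqrt{Dw(x)/n}\quad\text{for all }x.\tag{6}$$
> If there is none, output zero.

**Theorem 3.** There is a numerical constant $c_3$ such that, for every model in $\mathbb M$ and every $T$,
$$\mathbb E[\mathsf{regret}(\pi_{\rm soft})]\le c_3L^3\,2^{L/2}d^{5L/2-1}\sqrt{T\log(3NT)}.$$

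The proof is in Appendix A.3.

## 5 Conclusion

Linear causal bandits with soft interventions admit regret $d^{O(L)}\sqrt{T\log(NT)}$ even when the graph cannot be identified. The missing graph still has a cost that is exponential in the depth and does not vanish as $T$ grows. For large depth, Theorems 1 and 2 also show that interventions on edge weights are strictly harder than shifts.

**Limitations.** Our guarantees are statistical. The algorithms enumerate sparse rules, and we make no claim of computational efficiency. The hard instances contain noiseless nodes and ineffective interventions, which the model permits. The lower bounds therefore do not address classes in which every node has noise variance bounded away from zero.

**Future directions.** For general interventions, the optimal exponent of $d$ remains between $2L-2$ and $5L/2-1$. To leading order, the gap comes from the products $x_jv$ in $H_t(u)$, which add a factor $K$ to the dimension. It is also open whether our rates can be attained efficiently.

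## A Proof of main theorems

### A.1 Proof of Theorem 1

**Parameters.** Let $q=\lfloor d/4\rfloor\ge2$ and $A=qd^{L-1}$. Set
$$M_0=\min\{\lfloor N/(2Ld)\rfloor,\ M_{\max}\},$$
where $M_{\max}=qd^{L-2}$ for the first claim and $M_{\max}=q^2d^{2L-5}$ for the second.

If $M_0\le qd^{L-2}$, take $P=1$ and $R=M_0$. Otherwise take $P=qd^{L-3}$ and $R=\lfloor M_0/P\rfloor$. The latter case occurs only for the second claim, so $P$ is always a power of two. In both cases $R\le qd^{L-2}$, and $M:=RP$ satisfies $\max\{2,M_0/2\}\le M\le M_0$. Let
$$b=\frac{A}{4\pi}\sqrt{\frac{M}{dT}}.$$
Since $T\ge d^{4L}$, we have $b\le1/2$.

We build $M+1$ models and show that one of them forces expected regret at least
$$\frac{bT}4=\frac{q}{16\pi d}\,d^{L-1}\sqrt{dMT}.$$
This implies both claims, because $q\ge d/8$. Unless stated otherwise, a node has zero noise and two identical mechanisms.

**Nodes common to all models.** There is one root equal to $1$. There are $R$ *switches* of depth one, with this root as their parent. Switch $r$ has value $S_r=1$ when it is not intervened on, and $S_r=0$ otherwise. Using $q$ summation trees of in-degree $d$, we can write
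$$c(a)=\sum_{r=1}^RS_r$$
as a sum of at most $q$ nodes of depth at most $L-1$.

If $P=1$, define $h_r(a)=S_r$ for $r\in[R]$.

If $P>1$, give each switch $r$ a set of $P$ children with values $a_{r,k}S_r$. Here $a_{r,k}\in\{\pm1\}$ is the action at the $k$th child. Let $\mathsf H=\mathsf H_q\otimes\mathsf H_d^{\otimes(L-3)}$, where $\mathsf H_k$ is a $k\times k$ Hadamard matrix. Define
$$h_{r,\sigma}(a)=\frac{S_r}{P}\sum_{k=1}^P\mathsf H_{\sigma k}a_{r,k},\qquad r\in[R],\ \sigma\in[P].$$
Applying one tensor factor $\mathsf H_d$ takes one layer of $P$ nodes, each with $d$ parents and weights $\pm1$. After $L-3$ such layers for each $r$, every $Ph_{r,\sigma}$ is a signed sum of $q$ nodes of depth $L-1$.

In either case, relabel these functions as $h_1,\dots,h_M$, and set $h_0=0$. Orthogonality of $\mathsf H$ gives
$$\sum_{m=1}^Mh_m(a)^2=c(a).\tag{7}$$
For each $m\ge1$, some action has $c(a)=h_m(a)=1$. To obtain it, turn on only the relevant switch and, if $P>1$, match the signs of the relevant row of $\mathsf H$.

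**Towers.** For each $k\in\{0,\dots,M\}$, add nodes $Z_{k,\ell,i}$ for $0\le\ell\le L-1$ and $i\in[d]$. Model $m\in\{0,\dots,M\}$ has the structural equations
$$Z_{m,0,i}=\xi_i,\qquad Z_{m,\ell,i}=\sum_{i'=1}^dZ_{m,\ell-1,i'}\quad(\ell\ge1),$$
$$Z_{k,\ell,i}=Z_{m,\ell,i}+\frac{2bd^\ell}{A}(h_m-h_k)\quad(k\ne m),$$
$$X_N=\sum_{i=1}^qZ_{m,L-1,i}+2bh_m-bc.$$
Here $h_m$, $h_k$ and $c$ stand for the combinations of nodes constructed above. The $\xi_i$ are independent, with density $p(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

These models are admissible:

- A decoy node ($k\ne m$) has at most $1+2q\le d$ parents, and the reward has at most $3q\le d$. All of these parents have depth at most $L-1$.
- The terms involving $h_m$, $h_k$ and $c$ contribute weights of magnitude at most $\max\{4b/q,2b\}\le1$.
- The noise means are the same in every model.
- There are at most $2+(2L-3)M+(M+1)Ld\le2MLd\le N$ nodes. We add isolated nodes to reach $N$.
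- If $P=1$, only the switches respond to their actions, so the models lie in $\mathbb M_{\rm shift}$.

**Reduction to a location problem.** Let $U=(Z_{0,0,i})_{i\in[d]}$. Substitution shows that the following identities hold in *every* model, for all $k$ and $\ell\ge1$:
$$Z_{k,0,i}=U_i-\frac{2b}Ah_k(a),\qquad Z_{k,\ell,i}=\sum_{i'=1}^dZ_{k,\ell-1,i'},\qquad X_N=\sum_{i=1}^qZ_{0,L-1,i}-bc(a).$$
Hence the whole observation is a function of $(a,U)$, and this function does not depend on the model. In model $m$,
$$U_i=\xi_i+2bh_m(a)/A.$$

**Regret in each model.** Write $\mathbb P_m$ and $\mathbb E^m$ for the law of the history and its expectation in model $m$. Let $W_m=\sum_th_m(a_t)^2$.

In model $0$, the mean reward is $-bc(a)$, with maximum zero. By (7), the regret equals $b\sum_{m\ge1}W_m$.

In model $m\ge1$, the mean reward is $b(2h_m-c)$, whose maximum is at least $b$. We also have $2h_m-c\le h_m^2$. Indeed, $c=0$ forces $h_m=0$, and otherwise $c\ge1$. The regret is therefore at least $b(T-W_m)$.

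If the expected regret in model $0$ is at least $bT/4$, we are done. Otherwise, some $m\ge1$ has $\mathbb E^0[W_m]\le T/(4M)$. By Markov's inequality, the event $\mathcal E=\{W_m\le T/M\}$ then has $\mathbb P_0(\mathcal E)\ge3/4$.

**Change of measure.** Define an auxiliary law $\mathbb Q$. In round $t$, it generates $U$ as in model $m$ if $\sum_{\tau\le t}h_m(a_\tau)^2\le T/M$, and as in model $0$ otherwise. Then $\mathbb Q(\mathcal E)=\mathbb P_m(\mathcal E)$.

The function $\sqrt p$, extended by zero, is absolutely continuous, with $\int((\sqrt p)')^2=\pi^2/4$. The Hellinger affinity of $p$ and its translate by $\delta$ thus satisfies
$$\int\sqrt{p(z)p(z-\delta)}\,dz=1-\frac12\int\big(\sqrt{p(z)}-\sqrt{p(z-\delta)}\big)^2dz\ge1-\frac{\pi^2\delta^2}8.$$
Given the past and $a_t$, the laws of $U$ under $\mathbb P_0$ and $\mathbb Q$ therefore have affinity at least $1-\kappa_t$. Here $\kappa_t=\pi^2db^2h_m(a_t)^2/(2A^2)$ when $\mathbb Q$ uses model $m$, and $\kappa_t=0$ otherwise. On every history,
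$$\sum_t\kappa_t\le\frac{\pi^2db^2T}{2A^2M}=\frac1{32}.$$

We claim that, given the history before round $t$, the two laws of rounds $t,\dots,T$ have affinity at least $1-1/32+\sum_{\tau<t}\kappa_\tau$. This holds for $t=T+1$. It passes from $t+1$ to $t$ because the policy is the same under both laws and $(1-y)(1-z)\ge1-y-z$ for $y,z\in[0,1]$.

Thus $\mathbb P_0$ and $\mathbb Q$ have affinity at least $1-1/32$. Their total variation distance is consequently at most $\sqrt{2/32}=1/4$, which gives $\mathbb P_m(\mathcal E)\ge1/2$. Since $M\ge2$, the regret in model $m$ is at least $bT/2$ on $\mathcal E$. Its expectation is at least $bT/4$. ∎

### A.2 Proof of Theorem 2

We check the conditions of Lemma 3. First,
$$\hat g(a)=\sum_{k:\,a_k\ne\hat a_k}2|\beta_k|,\qquad\text{so}\qquad\mathbb E_\rho[\hat g]=\sum_k2|\beta_k|p_k\le\Delta.$$

On the event of Lemma 2, Jensen's inequality gives $\|f-\bar\phi\|_{L^2(\rho)}\le3\gamma d^L/\sqrt n$. By Lemma 1, $f$ is a candidate in the projection step. Hence $F=\hat f^+-f$ satisfies
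$$\|F\|_{L^2(\rho)}\le6\gamma d^L/\sqrt n.$$

Write $F(a)=\alpha_0+\sum_{k\in I}\alpha_k(a_k-\mathbb E_\rho a_k)$, where $|I|\le2K$. The coordinates are independent under $\rho$, so
$$\|F\|^2_{L^2(\rho)}=\alpha_0^2+\sum_{k\in I}\alpha_k^2\,\mathrm{Var}_\rho(a_k).$$
By Cauchy–Schwarz,
$$F(a)^2\le\|F\|_{L^2(\rho)}^2\Big(1+\sum_{k\in I}\frac{(a_k-\mathbb E_\rho a_k)^2}{\mathrm{Var}_\rho(a_k)}\Big).$$
If $a_k=\hat a_k$, the $k$th ratio is $p_k/(1-p_k)\le1$. Otherwise it is $(1-p_k)/p_k\le1+2K|\beta_k|/\Delta$. The bracket is therefore at most
$$1+2K+K\hat g(a)/\Delta\le3Kw(a).$$
This proves (4) with $\Gamma=6\gamma d^L\sqrt{3K}$. Lemma 3 and the inequality $d+L\le dL$ give the theorem. ∎

### A.3 Proof of Theorem 3

We again check the conditions of Lemma 3.

**Cost of exploration.** Let $p_{t,u}$ be the law of $x'$ given the past and $u$. Since $\hat g(\hat x)=0$ and $\hat g/w\le\Delta$,
$$\mathbb E_t[\hat g(a_t)\mid u]=\mathbb E_{x'\sim p_{t,u}}[\hat g(x')/w(x')]\le\Delta.$$

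**Residuals at unplayed actions.** By Lemma 4 and (5), for all $x$ and $u$,
$$\frac{\psi^\ell_{t,j}(x,u)^2}{w(x)}\le D\,\mathbb E_{x'\sim p_{t,u}}\Big[\frac{\psi^\ell_{t,j}(x',u)^2}{w(x')}\Big]\le D\,\mathbb E_t[\psi^\ell_{t,j}(a_t)^2\mid u].$$
Let $\bar\psi^\ell_j$ and $\bar\phi^\ell_j$ be the averages of $\psi^\ell_{t,j}$ and $\phi^\ell_{t,j}$ over the epoch. Average the last display over $u$ and $t$, and apply Jensen's inequality. On the event of Lemma 2, every $j$ of depth at most $\ell$ satisfies
$$\|\bar\psi^\ell_j\|_x\le3\gamma d^\ell\sqrt{Dw(x)/n}\quad\text{for all }x.$$

**Propagation to the reward.** Let $e_\ell(x)$ be the maximum of $\|\mu_j-\bar\phi^\ell_j\|_x$ over nodes of depth at most $\ell$. Then $e_0=0$. Each such node has at most $d$ parents, all of depth at most $\ell-1$. Averaging (3) over $t$ therefore gives
$$e_\ell(x)\le d\,e_{\ell-1}(x)+3\gamma d^\ell\sqrt{Dw(x)/n}.$$
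It follows that $e_L(x)\le3L\gamma d^L\sqrt{Dw(x)/n}$. So $f$ satisfies (6), and by Lemma 1 it is a feasible output of the projection rule.

**From averages to pointwise bounds.** Since $f$ is feasible, the output $\hat f^+$ also satisfies (6). Thus
$$\|\hat f^+-f\|_x\le6L\gamma d^L\sqrt{Dw(x)/n}.$$
For fixed $x$, the function $u\mapsto(\hat f^+-f)(x,u)$ has at most $2s$ nonzero Fourier coefficients. By Cauchy–Schwarz and Parseval's identity, its absolute value is at most $\sqrt{2s}\,\|\hat f^+-f\|_x$. This proves (4) with $\Gamma=6L\gamma d^L\sqrt{2sD}$.

Finally, $2sD\le32L\,2^Ld^{3L-3}$ and $\gamma\le44L^{3/2}\sqrt{d\Lambda}$. Lemma 3 gives the theorem. ∎

## B Proofs of supporting lemmas

### B.1 Proof of Lemma 1

Induction on depth gives $|X_{t,j}|\le1+d+\dots+d^\ell\le2d^\ell$.

The action at a node can affect $f$ only if the node is not a root and is either $N$ or an ancestor of $N$. Any such node has a path to $N$ of length at most $L-1$. There are at most $1+d+\dots+d^{L-1}\le2d^{L-1}$ of them.

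Define $\mathcal S_j=\{\emptyset\}$ for roots. For other nodes, let $\mathcal S_j$ consist of the sets $S$ and $S\cup\{j\}$, for $S\in\bigcup_{k\in\mathrm{Pa}(j)}\mathcal S_k$. Each weight is an affine function of $a_j$, so (1) shows that $\mathcal S_j$ contains the Fourier support of $\mu_j$. At depth one, $|\mathcal S_j|=2$. Each further level multiplies the bound by at most $2d$. Hence $|\mathcal S_N|\le2(2d)^{L-1}=s$.

In $\mathbb M_{\rm shift}$, the action $a_j$ multiplies only constants in (1). By induction, every $\mu_j$ is affine. ∎

### B.2 Proof of Lemma 2

We use the following fact (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Suppose outcomes and expert predictions lie in $[-B,B]$. Then the exponentially weighted average with learning rate $1/(8B^2)$ has cumulative squared loss at most that of any expert plus $8B^2\log(\text{number of experts})$.

Let $\delta=(NT)^{-2}$, so that $\log(1/\delta)\le2\Lambda$.

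**One node.** Fix $\ell\in[L]$ and a node $j$ of depth at most $\ell$, and put $B=2d^\ell$. By induction, all level-$\ell$ predictions are bounded by $1+d+\dots+d^\ell\le B$. By Lemma 1, clipping does not change $X_{t,j}$.

Let $\vartheta^*\in\mathcal G$ be the true pair of weight vectors, rounded toward zero to the grid. Write
$$\hat y_t=\phi^\ell_{t,j}(a_t),\qquad y_t^*=\nu_j+\vartheta^*(a_{t,j})^\top\phi_t^{\ell-1}(a_t),\qquad\zeta_t=X_{t,j}-\mu_j(a_t),$$
$$E^2=\sum_t(\hat y_t-\mu_j(a_t))^2,\qquad G^2=\sum_t(y_t^*-\mu_j(a_t))^2.$$
Expanding the squares in the cited bound gives
$$E^2-G^2\le16B^2d\Lambda+2\sum_t\zeta_t(\hat y_t-y_t^*).$$

Given the past and $a_t$, the variable $\zeta_t$ is centered and $B$-subgaussian, while $\hat y_t-y_t^*$ is fixed. Let $\alpha=1/(2L+1)$. Markov's inequality, applied to the associated exponential supermartingale, shows that with probability at least $1-\delta$,
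$$2\sum_t\zeta_t(\hat y_t-y_t^*)\le\alpha\sum_t(\hat y_t-y_t^*)^2+\frac{2B^2\log(1/\delta)}\alpha\le\alpha(E+G)^2+12B^2L\Lambda.$$
Hence $E^2-G^2\le\alpha(E+G)^2+z^2$, where $z=4B\sqrt{(d+L)\Lambda}$.

If $E+G\le z$, then $E\le z$. Otherwise, dividing by $E+G$ gives $(1-\alpha)E\le(1+\alpha)G+z$. In both cases,
$$E\le(1+1/L)G+\tfrac32z.\tag{8}$$

**Induction over levels.** Suppose (8) holds for all pairs $(\ell,j)$ as above. Let $E_\ell$ be the largest value of $E$ at level $\ell$, with $E_0=0$. Rounding changes each prediction by at most $2d^\ell/T$, so (1) gives $G\le dE_{\ell-1}+2d^\ell$. Therefore
$$E_\ell\le(1+1/L)\,dE_{\ell-1}+16d^\ell\sqrt{(d+L)\Lambda}.$$
Since $(1+1/L)^L\le e$, we obtain
$$E_\ell\le16eL\,d^\ell\sqrt{(d+L)\Lambda}\le\gamma d^\ell.$$
By (3), it also follows that
$$\Big(\sum_t\psi^\ell_{t,j}(a_t)^2\Big)^{1/2}\le E_\ell+dE_{\ell-1}\le2\gamma d^\ell.$$

**Conditional expectations.** Let $Y_t\in[0,C]$ be adapted. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_t(\mathbb E_t[Y_t]/2-Y_t)/C\big)$ is a supermartingale. With probability at least $1-\delta$, therefore,
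$$\sum_t\mathbb E_t[Y_t]\le2\sum_tY_t+2C\log(1/\delta).$$
Take $Y_t=\psi^\ell_{t,j}(a_t)^2$ and $C=16d^{2\ell}$. The right side is then at most $(8\gamma^2+64\Lambda)d^{2\ell}\le9\gamma^2d^{2\ell}$. The same argument applies to $Y_t=(f(a_t)-\phi^L_{t,N}(a_t))^2$.

The total failure probability is at most $(2NL+1)\delta\le3/T^2$. ∎

### B.3 Proof of Lemma 3

Let $\hat g_i$ and $\Delta_i$ be the values used in epoch $i$. We claim that if (4) held in all earlier epochs, then
$$|\hat g_i(a)-g(a)|\le g(a)/2+\Delta_i\quad\text{for all }a.\tag{9}$$

For $i=0$, this follows from $\hat g_0=0$ and $g\le4d^L\le\Delta_0$. Suppose (9) and (4) hold in epoch $i$. Since $\sqrt w\le w$,
$$|\hat f^+(a)-f(a)|\le\frac{\Delta_i+\hat g_i(a)}8\le\frac{\Delta_i+g(a)}4.$$
Evaluating at an optimal action gives $\max\hat f^+\ge\max f-\Delta_i/4$. For every $a$, we also have $\hat f^+(a)\le\max f-\frac34g(a)+\Delta_i/4$. The two maxima thus differ by at most $\Delta_i/4$, and
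$$|\hat g_{i+1}(a)-g(a)|\le g(a)/4+\Delta_i/2.$$
Since $\Delta_{i+1}=\Delta_i/2$, this proves (9) for epoch $i+1$.

Whether (9) holds is determined at the start of epoch $i$. When it does, $g\le2\hat g_i+2\Delta_i$, so each round has conditional expected regret at most $4\Delta_i$. The epoch then contributes at most $32\,\Gamma\,2^i$.

The last epoch $I$ satisfies $4^I\le3T$, so these contributions sum to at most $64\sqrt3\,\Gamma\sqrt T\le111\,\Gamma\sqrt T$. The probability that (4) ever fails is at most $3/T$. This adds at most $4d^LT\cdot3/T\le\Gamma$ to the expected regret. ∎

### B.4 Proof of Lemma 4

Fix $t$ and $u$. We show by induction on $\ell$ that $\phi^\ell_{t,k}(\cdot,u)\in V_t(u)$ for every $k\in[N]$.

At level zero, the forecasts are constant. At level $\ell\ge1$, the claim holds by definition for $k\in J$. For $k\notin J$, the action $a_k=u_k$ is fixed. Equation (2) then expresses $\phi^\ell_{t,k}(\cdot,u)$ as a constant plus a fixed linear combination of level-$(\ell-1)$ forecasts, which completes the induction.

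The residual $\psi^\ell_{t,j}$ is a linear combination of level-$(\ell-1)$ forecasts, with coefficients affine in $a_j$. If $j\notin J$, these coefficients are constant in $x$, and the residual lies in $V_t(u)$. If $j\in J$, it lies in $V_t(u)+x_jV_t(u)$. In both cases it belongs to $H_t(u)$. Finally,
$$\dim H_t(u)\le(1+K)(1+LK)\le4LK^2.\qquad∎$$
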